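\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathds{R}}
\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\title{Teaching Random Switch-Free Networks of Ideal Memristors Through Their Input Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuits that implement Artificial Neural Networks (ANNs) with flux-controlled memristors are programmed through a switch at every memristor, since most weight matrices are otherwise unreachable.
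We show that the \emph{function} computed by such a circuit can be programmed without switches, through the input terminals alone.
We consider noise-free circuits of ideal memristors with random initial fluxes, a smooth saturating memductance, and an odd activation function such as $\tanh$.
Let $d$ be at least a constant multiple of $K$, and let the amplifier gain be large enough for the required accuracy.
We prove that, with probability at least $1-1/d$, a single circuit with $O(Kd^2)$ neurons (1) has, for every bias-free ANN of width $d$ and depth $K$ with weights below a given bound, a state in which it approximates that ANN, and (2) can be steered to this state by input pulses.
If the memductance saturates exponentially, as in the windowed HP model, the number of pulses is polynomial in $d$ and logarithmic in the inverse accuracy.
For analytic characteristics, exact output measurements can replace knowledge of the initial fluxes.
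For characteristics definable in an o-minimal structure, the number of neurons is optimal up to a constant factor among switch-free circuits whose size does not depend on the accuracy.
\end{abstract}

\begin{IEEEkeywords}
Artificial neural networks, memristors, crossbar arrays, controllability, random networks, teaching.
\end{IEEEkeywords}

\section{INTRODUCTION}
Much of the energy spent on evaluating an Artificial Neural Network (ANN) on a digital computer goes into moving its weights out of memory. Neuromorphic hardware avoids this cost by computing with the same analog elements that store the weights \cite{Mead1990,Sebastian2020}.

The memristor \cite{Chua1971} is such an element. Its conductance is changed by an applied voltage and persists when the voltage is removed. A crossbar array of memristors multiplies a vector of voltages by a matrix of conductances, and a cascade of arrays and nonlinear amplifiers evaluates a feedforward ANN. The difficulty is to get the weights into the circuit. This is normally done with a selector at each memristor or, for devices with a strongly nonlinear response to voltage, with programming drivers on the row and column bars of each array \cite{Prezioso2015}.

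Heidema, van Waarde, and Besselink developed a system-theoretic treatment of these circuits for flux-controlled memristors \cite{Heidema2024,Heidema2025}. They showed how a deep circuit can be evaluated without changing its state, and how its weights can be read and written. Their writing algorithm uses a switch at every memristor and a current measurement at every neuron. They also proved that arbitrary conductance matrices cannot be written without the switches \cite[Prop.~1]{Heidema2024}. Training a memristive network from its outer terminals only has been proposed for other circuits \cite{Carbajal2022,Barrows2024}, with simulations on small sets of patterns but without a guarantee of universality.

A separate line of research concerns random ANNs in which only a few parameters per neuron are trained \cite{Frankle2021,Giannou2023,Williams2024}. Closest to this paper, Giannou, Rajput, and Papailiopoulos \cite[Thm.~1]{Giannou2023} reproduce any ReLU network of width $d$ by setting the scales and biases in a random network of width $d^2$ and twice the depth. There, each parameter is an unconstrained real number that is assigned directly.

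These works leave open whether a deep memristive circuit can be given a prescribed function when nothing inside it is accessible. Without switches, all weights leaving a neuron move together along a bounded curve, and none of them can change sign. Moreover, a signal meant for a deep array alters the arrays it passes through, as well as those behind it. We show that these obstacles can be overcome for ideal, noise-free memristors with random initial fluxes, under the regularity conditions of Section~\ref{sec:model}. For a width $d$ that is at least a constant multiple of the depth $K$, our contributions are as follows.
(1) With high probability, one switch-free circuit with $O(Kd^2)$ neurons and a sufficiently large gain can \emph{represent} all bias-free ANNs of width $d$ and depth $K$ with weights below a given bound.
(2) With high probability, this circuit can be \emph{steered} exactly between any two of its states through its $d$ inputs. For exponentially saturating memristors, the number of pulses is polynomial in both width and depth.
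(3) The circuit can therefore be \emph{taught} each of these ANNs. If the characteristics are analytic, this is possible from terminal signals alone, with unknown initial fluxes.
(4) For characteristics definable in an o-minimal structure, every circuit that achieves this for all accuracies at a fixed size has at least $K\lfloor d/2\rfloor^2$ neurons and switches combined.
The bounds concern the signals that are applied. We make no claim about the cost of computing them.

Several ingredients come from earlier work. The reversal of a signal underlies the inference method of \cite{Heidema2025}, and the alternation of narrow and wide layers is that of \cite{Giannou2023}. Steering a triangular system level by level with closed loops is classical \cite{Murray1993}. Leave-one-out arguments for random tensors are used in \cite{Bhaskara2014,Anari2018}, and unknown fluxes are handled with a theorem of Sontag \cite{Sontag2002}. The main new steps are the construction of a state at which all neurons can be controlled with bounds polynomial in the depth, and the use of saturation to shield the deeper arrays while an earlier one is written.

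Section~\ref{sec:model} describes the circuit and Section~\ref{sec:problems} states the problems. Sections~\ref{sec:representation}, \ref{sec:steering}, and \ref{sec:teaching} treat representation, steering, and teaching. Section~\ref{sec:applications} contains two examples, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendix.

\textit{Notation}: We write $[n]=\{1,\ldots,n\}$, $\one$ for a vector of ones, and $e_k$ for the $k$-th unit vector. Scalar functions act entrywise on vectors and matrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm and inner product by $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We set $\sign(0)=1$. The letters $c$ and $C$ denote positive constants that depend only on the activation function, the memductance function, and the distribution of the initial fluxes. Their values may change between occurrences unless they carry a subscript.

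\section{SWITCH-FREE MEMRISTIVE NEURAL NETWORKS}\label{sec:model}
\subsection{Artificial neural networks}
The networks to be implemented have the form
\begin{equation}\label{eq:ann}
a^0=\hat u,\quad a^\kappa=\sigma(\hat M^\kappa a^{\kappa-1}),\quad h(\hat u)=a^K,
\end{equation}
with $\hat M^\kappa\in\R^{d\times d}$ for $\kappa\in[K]$ and $\hat u\in[-1,1]^d$. Let $\mathcal H(d,K,\rho)$ be the set of functions $h$ obtained with $\|\hat M^\kappa\|_F\le\rho$ for all $\kappa$. Narrower layers are included by padding with zeros. As in \cite{Heidema2025}, there are no biases.

\begin{assumption}\label{as:sigma}
The function $\sigma$ is odd and five times continuously differentiable. Moreover, $|\sigma|\le1$, $|\sigma'|\le\sigma'(0)=1$, and $\gamma:=\sigma'''(0)/6\ne0$.
\end{assumption}

This holds for $\sigma=\tanh$. It implies that, for all $z\in\R$,
\begin{equation}\label{eq:taylor}
|\sigma(z)-z|\le C|z|^3,\quad |\sigma(z)-z-\gamma z^3|\le C|z|^5 .
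\end{equation}

\subsection{Memristors}
An ideal flux-controlled memristor with flux $\varphi$, voltage $V$, and current $I$ obeys
\[
\tfrac{d}{dt}\varphi=V,\qquad I=W(\varphi)V .
\]
All memristors in the circuit have the same \emph{memductance} function $W$.

\begin{assumption}\label{as:W}
The function $W$ is twice continuously differentiable. There are $W_{\max},\beta>0$ such that $0<W\le W_{\max}$, $W'>0$, and $|W''|\le\beta W'$ on $\R$.
\end{assumption}

\begin{definition}\label{def:exp}
The memristor \emph{saturates exponentially} if there are $\beta_0,t_0>0$ such that $\sign(t)W''(t)\le-\beta_0W'(t)$ whenever $|t|\ge t_0$.
\end{definition}

Section~\ref{sec:applications} gives examples. Assumption~\ref{as:W} implies
\begin{equation}\label{eq:ratio}
W'(s)\le e^{\beta|s-t|}W'(t)\quad\text{for all } s,t\in\R,
\end{equation}
and exponential saturation implies $W'(t)\le Ce^{-\beta_0|t|}$. For $0<\alpha\le W'(0)$, let $\xi_\alpha$ be the least $t\ge0$ with $W'(t)=\alpha$. Since $\int W'\le W_{\max}$, this number exists, and
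\begin{equation}\label{eq:level}
\xi_\alpha\le W_{\max}/\alpha,\qquad \xi_\alpha\le C\log(C/\alpha),
\end{equation}
where the second bound requires exponential saturation.

The memristors differ only in the state in which they were fabricated.

\begin{assumption}\label{as:random}
The initial fluxes are independent and identically distributed, with a bounded density supported in a bounded interval $[-\bar\varphi,\bar\varphi]$.
\end{assumption}

Assumptions~\ref{as:sigma}--\ref{as:random} are in force from now on. Exponential saturation is assumed only where stated.

\subsection{Circuit implementation}
Consider $L$ crossbar arrays in cascade, where array $\ell$ connects $n_{\ell-1}$ neurons to $n_\ell$ neurons. Each synapse is a pair of memristors on a common column bar, with fluxes collected in $\varphi^{\ell,+},\varphi^{\ell,-}\in\R^{n_\ell\times n_{\ell-1}}$. The row bars are grounded, and the circuit equations are
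\begin{equation}\label{eq:circuit}
\begin{aligned}
P^0&=u,\qquad y=P^L,\\
\tfrac{d}{dt}\varphi^{\ell,\pm}&=\one(P^{\ell-1})^\top,\\
\bar J^{\ell,\pm}&=W(\varphi^{\ell,\pm})P^{\ell-1},\\
P^\ell&=\sigma\big(g(\bar J^{\ell,+}-\bar J^{\ell,-})\big),\qquad \ell\in[L].
\end{aligned}
\end{equation}
This is the circuit of \cite{Heidema2025}, with signed weights as in Remark~4 of that paper and with every switch replaced by a wire. The \emph{gain} $g\ge1$ of the current-to-voltage conversion equals one in \cite{Heidema2025}. Here it is a design constant, common to all neurons and fixed before the target ANN is known.

Let $x^\ell(t)=\int_0^tP^\ell(s)\,ds$. Then $\varphi^{\ell,\pm}_{kj}=\varphi^{\ell,\pm}_{0,kj}+x^{\ell-1}_j$, where $\varphi_0$ denotes the initial fluxes. Hence $P^\ell=\sigma(M^\ell(x^{\ell-1})P^{\ell-1})$ with
\[
M^\ell_{kj}(z)=g\big(W(\varphi^{\ell,+}_{0,kj}+z_j)-W(\varphi^{\ell,-}_{0,kj}+z_j)\big).
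\]
We call $x=(x^0,\ldots,x^{L-1})\in\R^D$ the \emph{state}. Its dimension $D=n_0+\dots+n_{L-1}$ is the number of neurons, counting inputs but not outputs. The circuit is thus the system
\begin{equation}\label{eq:system}
\dot x=F(x,u):=(P^0,\ldots,P^{L-1}),\qquad y=h_x(u),
\end{equation}
which starts at $x=0$. The function $h_x$ is the ANN with weight matrices $M^\ell(x^{\ell-1})$.

\begin{definition}
A \emph{pulse} is a constant input in $[-1,1]^{n_0}$ of duration at most one. A \emph{train} is a finite sequence of pulses. Its \emph{echo} consists of the same pulses, in reverse order and with opposite signs.
\end{definition}

\begin{lemma}\label{lem:basic}
For every train and every initial state, \eqref{eq:system} has a unique solution, and the following hold.
\begin{enumerate}
\item $\|\dot x\|_\infty\le1$.
\item If the train steers $x$ to $x'$, its echo steers $x'$ to $x$.
\item The increments of $x^0,\ldots,x^\ell$ depend on the initial state only through $x^0,\ldots,x^{\ell-1}$.
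\end{enumerate}
\end{lemma}
\begin{proof}
The map $F$ is continuously differentiable, and its entries are bounded by one for the inputs considered. This gives existence, uniqueness, and 1). Since $F(x,-u)=-F(x,u)$, the function $x(T-t)$ is a solution for the input $-u(T-t)$, which gives 2). Finally, $P^0,\ldots,P^\ell$ are functions of $u$ and $x^0,\ldots,x^{\ell-1}$, which gives 3).
\end{proof}

The block signal of \cite[Thm.~1]{Heidema2025} consists of a pulse $-\hat u$ and its echo, followed by a pulse $\hat u$ and its echo. The output at its midpoint is $h_x(\hat u)$, and the final state is $x$. Thus $h_x$ can be evaluated with four pulses, arbitrarily often, without being altered.

\begin{definition}\label{def:circuit}
The \emph{$(d,K)$-circuit} is \eqref{eq:circuit} with $L=2K$ and widths $d,m,d,m,\ldots,d$, where $m=C_0d^2$. Arrays $2\kappa-1$ and $2\kappa$ form its $\kappa$-th \emph{module}.
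\end{definition}

The integer $C_0$ is fixed in Lemma~\ref{lem:module}. The circuit has $D=K(d+m)$ neurons and $4Kdm$ memristors. We always take $d\ge C_1K$, where $C_1$ is a sufficiently large constant. In particular, $d$ may be assumed to exceed any given constant. For a given target ANN, this condition is met by padding, which adds input terminals.

\section{PROBLEM STATEMENT}\label{sec:problems}
The state has far fewer coordinates than the circuit has memristors, so the weights cannot be prescribed individually. We prescribe the function instead. A state $x$ is said to \emph{$\epsilon$-implement} $h$ if
\[
\|h_x(\hat u)-h(\hat u)\|\le\epsilon\quad\text{for all }\hat u\in[-1,1]^d .
\]
The first question is whether such states exist.

\begin{problem}[Representation problem]\label{pr:rep}
For every $h\in\mathcal H(d,K,\rho)$, find a state that $\epsilon$-implements $h$.
\end{problem}

The second question is whether they can be reached, although only $d$ of the $D$ coordinates are driven directly.

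\begin{problem}[Steering problem]\label{pr:steer}
For all $x,x'\in\R^D$, find a train that steers $x$ to $x'$, and bound its number of pulses.
\end{problem}

A bound on the number of pulses is also a bound on the duration. The last problem combines the first two.

\begin{problem}[Teaching problem]\label{pr:teach}
For every $h\in\mathcal H(d,K,\rho)$, find a train that steers $x=0$ to a state that $\epsilon$-implements $h$. The train may depend either on the initial fluxes or, if these are unknown, on measurements of $y$.
\end{problem}

In all three problems, a single realization of the initial fluxes has to serve all targets.

\section{REPRESENTATION}\label{sec:representation}
We begin with one synapse. For independent initial fluxes $\varphi^+,\varphi^-$ and an offset $\chi\in\R$, define the random function
\[
\omega_\chi(t)=\frac{W(\varphi^++\chi+t)-W(\varphi^-+\chi+t)}{W'(\chi)},\quad |t|\le2 .
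\]

\begin{lemma}\label{lem:synapse}
The following hold with constants independent of $\chi$ and $t$.
\begin{enumerate}
\item The variables $\omega_\chi(t)$, $\omega_\chi'(t)$, and $\omega_\chi''(t)$ are symmetric and bounded in modulus by $C$.
\item The variable $\omega_\chi(0)$ has a density bounded by $C$. In particular, $\E\,\omega_\chi(0)^2\ge c$.
\item There are $c_*>0$ and $\chi_*\in\R$ such that $\E\,\omega'_\chi(0)^2\ge c_*$ for $\chi=\chi_*$. Under exponential saturation, this also holds for all $\chi\ge t_0+\bar\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exchanging $\varphi^+$ and $\varphi^-$ gives the symmetry, and the bounds follow from \eqref{eq:ratio} and $|W''|\le\beta W'$. For fixed $\varphi^-$, the derivative of $\omega_\chi(0)$ with respect to $\varphi^+$ is at least $e^{-\beta\bar\varphi}$, which gives 2).

The function $W'$ is positive and integrable, hence not constant, so it is strictly monotone on some open interval. Choose $\chi_*$ such that $\varphi^++\chi_*$ lies in this interval with positive probability. Then $\omega'_{\chi_*}(0)$ is not almost surely zero. Under exponential saturation and for $\chi\ge t_0+\bar\varphi$, we have $|\omega_\chi'(0)|\ge\beta_0e^{-\beta\bar\varphi}|\varphi^+-\varphi^-|$. This proves 3).
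\end{proof}

We call $\chi$ \emph{sensitive} if $\E\,\omega'_\chi(0)^2\ge c_*$. For module $\kappa$, we use states of the form
\begin{equation}\label{eq:modulestate}
x^{2\kappa-2}=\xi\one,\qquad x^{2\kappa-1}=\chi\one+t,\quad t\in[-1,1]^m .
\end{equation}
Write $B=M^{2\kappa-1}(\xi\one)$ and $A(t)=M^{2\kappa}(\chi\one+t)$, and put
\[
s_A=gW'(\chi),\qquad s_B=gW'(\xi).
\]
The $j$-th row of $B$ is $s_Bb_j^\top$ and the $j$-th column of $A(t)$ is $s_Aa_j(t_j)$. The entries of the vectors $b_j$ and $a_j(\cdot)$ are mutually independent copies of $\omega_\xi(0)$ and $\omega_\chi(\cdot)$, respectively.

Although each column of $A$ is confined to a curve, the product $A(t)B$ covers a whole ball of matrices.

\begin{lemma}\label{lem:module}
There are constants $c_0>0$ and $C_0\in\mathds N$ with the following property. Let $m=C_0d^2$, let $\chi$ be sensitive, and let $\xi\in\R$. With probability at least $1-3e^{-d}$, every $\hat M\in\R^{d\times d}$ with
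\[
\|\hat M\|_F\le c_0\,m\,s_As_B
\]
equals $A(t)B$ for some $t\in[-1,1]^m$.
\end{lemma}

The proof is in Appendix~\ref{app:module}. Taking $\xi$ large makes $B$ small, so that the wide layer operates almost linearly. This solves Problem~\ref{pr:rep}.

\begin{theorem}\label{thm:rep}
Let $d\ge C_1K$, $\rho\ge1$, $\epsilon\in(0,1]$, and $g^2\ge K\rho^{K+2}/\epsilon$. With probability at least $1-1/(2d)$, every $h\in\mathcal H(d,K,\rho)$ is $\epsilon$-implemented by a state $x_h$ of the $(d,K)$-circuit with $\|x_h\|_\infty\le(dg)^C$. Under exponential saturation, $\|x_h\|_\infty\le C\log(dg)$.
\end{theorem}
\begin{proof}
Take $\chi=\chi_*$ and $\xi=\xi_\alpha$ with $\alpha=\rho/(c_0mg^2W'(\chi_*))$. Here $\alpha\le W'(0)$, because $g^2\ge\rho$ and $d$ is large. Then $c_0ms_As_B=\rho$. The conclusion of Lemma~\ref{lem:module} holds for all modules, except with probability $3Ke^{-d}\le1/(2d)$. Given $h$, choose $x_h$ of the form \eqref{eq:modulestate} with $A(t)B=\hat M^\kappa$ in module $\kappa$. The bounds on $x_h$ follow from \eqref{eq:level}.

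Let $z\in[-1,1]^d$. The entries of $Bz$ and of $A=A(t)$ are bounded by $Cds_B$ and $Cs_A$. By \eqref{eq:taylor} and $s_A=gW'(\chi_*)$,
\begin{align*}
\|\sigma(A\sigma(Bz))-\sigma(\hat M^\kappa z)\|&\le C\sqrt d\,m\,s_A(ds_B)^3\\
&\le\frac{Cd^{7/2}\rho^3}{m^2g^2}\le\frac{\rho^3}{g^2}.
\end{align*}
The input of every module lies in $[-1,1]^d$, and each layer of \eqref{eq:ann} is $\rho$-Lipschitz. The output error is therefore at most $(1+\rho+\dots+\rho^{K-1})\rho^3/g^2\le\epsilon$.
\end{proof}

\section{STEERING}\label{sec:steering}
We first construct a reference state near which the circuit can be moved in every direction. The triangular structure then makes this local property global.

\subsection{The reference state}
Let $G_0=I$. For $\kappa\in[K]$, let $G_\kappa\in\R^{d\times d}$ have the rows
\begin{equation}\label{eq:G}
(e_k+\tfrac12e_{k+\kappa})^\top,\quad k\in[d],
\end{equation}
with indices modulo $d$. Then $\|G_\kappa\|\le3/2$ and $\|G_\kappa^{-1}\|\le2$, so $\|G_\kappa G_{\kappa-1}^{-1}\|_F\le3\sqrt d$. We choose offsets with $c_0ms_As_B=3\sqrt d$, together with a size parameter $\Gamma$, as follows.
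\begin{itemize}
\item In general, let $\chi=\chi_*$ and $\xi=\xi_\alpha$, where $\alpha=3\sqrt d/(c_0mg^2W'(\chi_*))$. Put $\Gamma=dg$.
\item Under exponential saturation, let instead $\chi=\xi=\xi_\alpha$, where $\alpha^2=3\sqrt d/(c_0mg^2)$. Put $\Gamma=d$.
\end{itemize}
In both cases $\alpha\to0$ as $d\to\infty$, uniformly in $g\ge1$. For large $d$, the number $\xi_\alpha$ is thus defined, and in the second case it exceeds $t_0+\bar\varphi$. Hence $\chi$ is sensitive. In both cases,
\begin{equation}\label{eq:scales}
\max\{s_A,\,s_B,\,1/s_B\}\le\Gamma^C .
\end{equation}

By Lemma~\ref{lem:module}, except with probability $3Ke^{-d}$, there is a \emph{reference state} $x_\circ$ of the form \eqref{eq:modulestate} whose weight matrices $M_\circ^\ell$ satisfy
\begin{equation}\label{eq:reference}
M_\circ^{2\kappa}M_\circ^{2\kappa-1}=G_\kappa G_{\kappa-1}^{-1},\quad\kappa\in[K].
\end{equation}
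By \eqref{eq:level}, $\|x_\circ\|_\infty$ is at most $(dg)^C$, and at most $C\log(dg)$ under exponential saturation. Products of the matrices \eqref{eq:reference} telescope. Consequently,
\begin{equation}\label{eq:products}
\|M_\circ^\ell\cdots M_\circ^{i+1}\|\le\Gamma^C,\quad 0\le i\le\ell\le L,
\end{equation}
with an exponent that does not depend on the depth.

For a neuron $i$ in a hidden layer $\ell\in[L-1]$, let $w_i^\top$ be the corresponding row of $M_\circ^\ell\cdots M_\circ^1$. In the narrow layer $2\kappa$, these are the rows \eqref{eq:G}. In the wide layer $2\kappa-1$,
\begin{equation}\label{eq:wide}
w_i=s_BG_{\kappa-1}^\top b_i,
\end{equation}
where the vectors $b_i$ of all wide neurons in the circuit are independent. Formulas \eqref{eq:G} and \eqref{eq:wide} define the $w_i$ whether or not $x_\circ$ exists.

For a small input $u$, the potential of neuron $i$ is $w_i^\top u$ to first order, and these linear terms span only $d$ directions of motion. However, neuron $i$ also adds a distortion $\gamma(w_i^\top u)^3$ of its own. We show that these distortions can be controlled separately. Let
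\[
U=\{e_j\pm e_k\pm e_l \mid j,k,l\in[d]\},\qquad |U|\le4d^3 .
\]
For $u\in U$, let $\Psi_u\in\R^D$ consist of $u$, followed by the numbers $(w_i^\top u)^3$ for all hidden neurons $i$. Let $\Psi$ be the matrix with columns $\Psi_u$.

\begin{lemma}\label{lem:cubes}
With probability at least $1-Cd^{-2}$, the matrix $\Psi$ has a right inverse $\Psi^\dagger$ with $\|\Psi^\dagger\|\le\Gamma^C$.
\end{lemma}

\begin{lemma}\label{lem:local}
Suppose that $x_\circ$ exists and that the conclusion of Lemma~\ref{lem:cubes} holds. Then there is $r\ge\Gamma^{-C}$, with $1/r\in\mathds N$, such that the following holds. For every $v\in\R^D$ with $\|v\|_\infty\le r$, some train of at most $4d^3$ pulses and of total duration at most one steers $x_\circ$ to $x_\circ+v$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:cubes} and \ref{app:local}.

\subsection{Steering between arbitrary states}
For $v\in\R^{n_\ell}$ with $\|v\|_\infty\le r$, the \emph{step $(\ell,v)$} is the train of Lemma~\ref{lem:local} that adds $v$ to $x_\circ^\ell$ and restores all other components of $x_\circ$. Apply this train at any state $x$ with $x^i=x_\circ^i$ for all $i<\ell$. By Lemma~\ref{lem:basic}, it then
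\begin{enumerate}
\item restores $x^0,\ldots,x^{\ell-1}$ exactly,
\item adds exactly $v$ to $x^\ell$, and
\item changes each deeper coordinate by at most one.
\end{enumerate}
Thus $x^\ell$ can be moved along any line segment. If its length in the maximum norm is at most $Y\in\mathds N$, then $Y/r$ equal steps suffice.

We can therefore bring $x^0,x^1,\ldots$ to their reference values in turn. The drift in 3) has to be undone later, however, and undoing it causes further drift. The cost may then be multiplied by a factor of order $1/r$ at every layer.

Saturation removes this growth. When all coordinates of $x^\ell$ are large in modulus, the two memristors of each synapse in array $\ell+1$ have almost equal memductances. The array then transmits almost nothing, as if its switches were open. Algorithm~\ref{alg:steer} performs every long motion in this regime.

\begin{algorithm}
\caption{Steering a state $x$ to the reference state $x_\circ$}\label{alg:steer}
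Under exponential saturation, fix an integer $R\ge1$.
\begin{algorithmic}[1]
\For{$\ell=0,1,\ldots,L-1$}
\If{the memristor saturates exponentially}
\State Set $p_j=\sign(x_j^\ell)\max\{|x_j^\ell|,R\}$, $j\in[n_\ell]$
\State Move $x^\ell$ to $p$ along a line segment \label{line:out}
\State Move $x^\ell$ to $R\sign(p)$ along a line segment \label{line:long}
\EndIf
\State Move $x^\ell$ to $x_\circ^\ell$ along a line segment \label{line:in}
\EndFor
\end{algorithmic}
\end{algorithm}

The next theorem shows that this solves Problem~\ref{pr:steer}.

\begin{theorem}\label{thm:steer}
Let $d\ge C_1K$ and $g\ge1$. With probability at least $1-1/(2d)$, the following holds for the $(d,K)$-circuit. For every $X\ge1$ and all $x,x'\in[-X,X]^D$, a train of at most $(dg)^{CK}X$ pulses steers $x$ exactly to $x'$. Under exponential saturation, $d^C(X+\log g)$ pulses suffice.
\end{theorem}
\begin{proof}
The hypotheses of Lemma~\ref{lem:local} fail with probability at most $3Ke^{-d}+Cd^{-2}\le1/(2d)$. Assume that they hold. It suffices to steer $x$ to $x_\circ$, since the echo of a train from $x'$ to $x_\circ$ completes the motion. By the bounds on $x_\circ$, we may also assume that $X$ is an integer with $X\ge\|x_\circ\|_\infty$. Properties 1) and 2) of a step show that Algorithm~\ref{alg:steer} ends at $x_\circ$. It remains to count its steps, each of which has at most $4d^3$ pulses.

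Consider first the general case, in which only line~\ref{line:in} is used. Suppose that, at the start of iteration $\ell$, all coordinates are bounded by $X_\ell=(3/r)^\ell X$. The iteration takes at most $2X_\ell/r$ steps, after which all coordinates are bounded by $X_\ell+2X_\ell/r\le X_{\ell+1}$. The total is at most $L(3/r)^LX\le(dg)^{CK}X$ steps.

Now assume exponential saturation, so that $r\ge d^{-C}$. Throughout line~\ref{line:long}, including the interior of each step, every coordinate of $x^\ell$ has modulus at least $R-1$. The entries of $M^{\ell+1}$ are then bounded by $Cge^{-\beta_0R}$. All other weights are bounded by $gW_{\max}$, and $|\sigma(z)|\le|z|$. Hence, during line~\ref{line:long},
\begin{equation}\label{eq:leak}
\|P^i\|_\infty\le(Cmg)^Le^{-\beta_0R}\quad\text{for all } i>\ell .
\end{equation}
Choose an integer $R$ with $X\le R\le X+CL\log(dg)$ for which the right-hand side of \eqref{eq:leak} is at most $r/(4L)$.

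We claim that, at the start of iteration $\ell$, all coordinates of $x^\ell,\ldots,x^{L-1}$ are bounded by
\[
X_\ell=4(\ell+1)R/r\le4LR/r .
\]
This is true for $\ell=0$. Suppose that it is true for $\ell$. Lines~\ref{line:out} and \ref{line:in} take at most $R/r$ and $2R/r$ steps, so together they move a deeper coordinate by at most $3R/r$. Line~\ref{line:long} takes at most $X_\ell/r$ steps. By \eqref{eq:leak}, it moves a deeper coordinate by at most $X_\ell/(4L)\le R/r$. The claim follows for $\ell+1$.

The algorithm therefore takes at most $7L^2R/r^2$ steps. Since $L\le d$, this is at most $d^C(X+\log g)$.
\end{proof}

\section{TEACHING}\label{sec:teaching}
\subsection{Known initial fluxes}
We can now state the main result, which solves Problem~\ref{pr:teach}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sigma}--\ref{as:random}, there are constants $C_0,C_1,C_2$ such that the following holds. Let $K\ge1$, $d\ge C_1K$, $\rho\ge1$, and $\epsilon\in(0,1]$. Consider the $(d,K)$-circuit, which has $K(C_0d^2+d)$ neurons and no switches, with gain
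\[
g=\big(K\rho^{K+2}/\epsilon\big)^{1/2}.
\]
Put $N=\lceil d^{C_2}\log(2\rho/\epsilon)\rceil$ if the memristor saturates exponentially, and $N=\lceil(dg)^{C_2K}\rceil$ otherwise. Then, with probability at least $1-1/d$ over the initial fluxes:
\begin{enumerate}
\item for every $h\in\mathcal H(d,K,\rho)$, a train of at most $N$ pulses steers $x=0$ to a state $x_h$ that $\epsilon$-implements $h$;
\item for all $h,h'\in\mathcal H(d,K,\rho)$, a train of at most $N$ pulses steers $x_h$ to $x_{h'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The conclusions of Theorems~\ref{thm:rep} and \ref{thm:steer} hold together with probability at least $1-1/d$. Apply the latter with $X=(dg)^C$ or, under exponential saturation, with $X=C\log(dg)$. In the second case, use that $\log(dg)\le Cd\log(2\rho/\epsilon)$.
\end{proof}

\begin{remark}
The accuracy affects the gain and the number of pulses, but not the size of the circuit. The factor $\rho^K$ in the gain reflects the worst-case sensitivity of the target to errors in its early layers. For any $g^2\ge\rho$, the proof of Theorem~\ref{thm:rep} reproduces each single layer to within $\rho^3/g^2$.
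\end{remark}

\subsection{Unknown initial fluxes}
The train in Theorem~\ref{thm:main} depends on $\varphi_0$, which cannot be measured directly. Because the echo undoes every train, however, we can perform many experiments on the same initial state. This allows us to use the following result.

\begin{proposition}[{\cite[Thm.~2]{Sontag2002}}]\label{prop:sontag}
Let $\mathds U$ be a connected open subset of a Euclidean space, and let $f:\R^n\times\mathds U\to\R$ be real analytic. Almost every $(\lambda_1,\ldots,\lambda_{2n+1})\in\mathds U^{2n+1}$ has the following property: whenever $f(\vartheta,\lambda_i)=f(\vartheta',\lambda_i)$ for all $i$, we have $f(\vartheta,\cdot)=f(\vartheta',\cdot)$ on $\mathds U$.
\end{proposition}

An \emph{experiment} $\lambda$ consists of $N$ amplitudes in $(-1,1)^d$, $N$ durations in $(0,1)$, and two vectors $\hat u,v\in(-1,1)^d$. The experiments form an open box $\mathds U$. Let $x$ be the state reached from $0$ under these $N$ pulses, and define the response $f(\varphi_0,\lambda)=v^\top h_x(\hat u)$. Let $n=4Kdm$ be the number of memristors.

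\begin{algorithm}
\caption{Teaching $h$ from terminal signals}\label{alg:teach}
\begin{algorithmic}[1]
\For{$i=1,\ldots,2n+1$}
\State Draw $\lambda_i$ uniformly from $\mathds U$ and apply its train
\State Measure $y_i=f(\varphi_0,\lambda_i)$ with a block signal
\State Apply the echo of the train
\EndFor
\State Choose $\tilde\varphi_0\in\R^n$ with $f(\tilde\varphi_0,\lambda_i)=y_i$ for all $i$
\State Choose a train of at most $N$ pulses after which the model with initial fluxes $\tilde\varphi_0$ $\epsilon$-implements $h$
\State Apply this train to the circuit
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blackbox}
In the setting of Theorem~\ref{thm:main}, let $\sigma$ and $W$ be known and real analytic, and let $y$ be measured exactly. With probability at least $1-1/d$, the following holds for every $h\in\mathcal H(d,K,\rho)$. The choices in Algorithm~\ref{alg:teach} are possible, and all of them lead to a state that $\epsilon$-implements $h$. The algorithm applies at most $Cd^4N$ pulses.
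\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, every experiment starts and ends at $x=0$. The true fluxes are a possible choice of $\tilde\varphi_0$. The response $f$ is analytic, since flows of analytic vector fields depend analytically on time, initial state, and parameters. By Proposition~\ref{prop:sontag}, almost surely $f(\tilde\varphi_0,\cdot)=f(\varphi_0,\cdot)$ for every possible choice of $\tilde\varphi_0$. By continuity, this equality extends to the closure of $\mathds U$, which contains all trains of at most $N$ pulses. After any such train, model and circuit hence compute the same function on $[-1,1]^d$. The trains that teach $h$ to the model are thus exactly those that teach it to the circuit, and by Theorem~\ref{thm:main} there is one. At most $(2n+1)(2N+4)+N\le Cd^4N$ pulses are applied.
\end{proof}

\subsection{The number of neurons}
The $(d,K)$-circuit uses a constant number of neurons per weight of the target, whereas the circuit of \cite{Heidema2025} uses a constant number of switches per weight. We now show that the sum of the two counts cannot be of smaller order.

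For this we assume that $\sigma$ and $W$ are definable in a common o-minimal expansion of the real field \cite{Dries1998}. An example of such a structure is $\R_{\mathrm{an},\exp}$ \cite{Dries1994}. It contains all functions built from polynomials, $\exp$, and $\arctan$ by arithmetic operations, composition, and inversion.

\begin{theorem}\label{thm:lower}
Let $\sigma$ and $W$ be definable as above, and let $d\ge4K+2$ and $\rho>0$. Consider a circuit \eqref{eq:circuit} of any depth and any widths, with $n_0=n_L=d$, in which $n_S$ memristors are given a series switch. Suppose that for each $\epsilon>0$ there are a gain and initial fluxes for which every $h\in\mathcal H(d,K,\rho)$ can be $\epsilon$-implemented by suitable input and switching signals. Then
\[
D+n_S\ge K\lfloor d/2\rfloor^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The initial fluxes in this theorem may be designed. Random initial fluxes thus cost at most a constant factor in the number of neurons.

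\section{APPLICATIONS}\label{sec:applications}
\subsection{Application 1 - writing through an array}
The mechanism behind Lemma~\ref{lem:local} is visible in the smallest case. Let $L=2$, $n_0=n_1=n_2=1$, and $\sigma=\tanh$. Starting from $x=0$, apply $u=1$ for a time $\tau\le1/2$ and then $u=-1/2$ for a time $2\tau$. The coordinate $x^0$ goes to $\tau$ and back, so the first array is restored. The second coordinate ends at
\begin{align*}
x^1&=\int_0^\tau\Big(\tanh M^1(s)-2\tanh\tfrac12M^1(s)\Big)ds\\
&=-\int_0^\tau\frac{2\,\zeta(s)^3}{1+\zeta(s)^2}\,ds,\qquad\zeta=\tanh\tfrac12M^1 .
\end{align*}
If the two initial fluxes of the first synapse differ, then $M^1$ has a constant sign and $x^1\ne0$. The second array has thus been written through the first, which is left unchanged. The effect disappears if $\sigma$ is linear or if the two fluxes are equal. Both the nonlinearity of the neurons and the variability of the devices are needed.

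\subsection{Application 2 - device models}
Consider the HP memristor \cite{Strukov2008} with a parabolic window \cite{Joglekar2009}. It has an internal variable $z\in(0,1)$ and satisfies
\[
V=\mathcal R(z)I,\qquad\dot z=\mu z(1-z)I,
\]
where $\mathcal R(z)=R_{\mathrm{on}}z+R_{\mathrm{off}}(1-z)$, $R_{\mathrm{off}}>R_{\mathrm{on}}>0$, and $\mu>0$. Since $dz/d\varphi=\mu z(1-z)/\mathcal R(z)$, the device is flux-controlled with $W=1/\mathcal R(z)$. With $R_\Delta=R_{\mathrm{off}}-R_{\mathrm{on}}$, we find
\begin{align*}
W'&=\frac{\mu R_\Delta z(1-z)}{\mathcal R(z)^3},\\
\frac{W''}{W'}&=\frac{\mu}{\mathcal R(z)}\Big(1-2z+\frac{3R_\Delta z(1-z)}{\mathcal R(z)}\Big).
\end{align*}
The last expression is bounded. It tends to $-\mu/R_{\mathrm{on}}$ as $\varphi\to\infty$ and to $\mu/R_{\mathrm{off}}$ as $\varphi\to-\infty$. Hence Assumption~\ref{as:W} holds and the device saturates exponentially. Moreover, $\mu\varphi=R_{\mathrm{off}}\log z-R_{\mathrm{on}}\log(1-z)$ up to a constant, so $W$ is analytic and definable. For $\sigma=\tanh$, all our theorems apply. The $(d,K)$-circuit can then be taught from its terminals with $d^C\log(2\rho/\epsilon)$ pulses.

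The examples in \cite{Heidema2025} use $W(\varphi)=2+\arctan\varphi$. This function satisfies Assumption~\ref{as:W} with $\beta=1$, and it is analytic and definable, but it does not saturate exponentially. Here Theorem~\ref{thm:main} gives a number of pulses that is polynomial in $d$, $\rho$, and $1/\epsilon$ for each fixed depth.

\section{CONCLUSIONS}\label{sec:conclusions}
For ideal flux-controlled memristors, switches are needed to prescribe the weights of a circuit, but they are not needed to prescribe its function. Under Assumptions~\ref{as:sigma}--\ref{as:random}, a randomly initialized $(d,K)$-circuit with sufficient gain can, with high probability, be taught and retaught every ANN in $\mathcal H(d,K,\rho)$ through the terminals that are used for inference. For exponentially saturating devices, polynomially many pulses suffice. The same result shows that unrestricted access to the inputs of such a circuit amounts to write access.

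The price is a number of neurons proportional to the number of target weights, which is unavoidable in the sense of Theorem~\ref{thm:lower}. Our circuit also uses $O(Kd^3)$ memristors, and we do not know whether this can be reduced. The constants and exponents have not been optimized. The trains are obtained from fixed-point arguments and exact cancellations, and we have shown neither that they can be computed efficiently nor that they tolerate noise. Future work should address these two points, as well as devices that depart from the ideal model.

\section{APPENDIX}
We twice use a standard consequence of Brouwer's fixed-point theorem. Let $f$ be a continuous vector field on a closed Euclidean ball centered at the origin. If $\langle y,f(y)\rangle>0$ on the boundary, then $f$ has a zero in the ball.

\subsection{Proof of Lemma~\ref{lem:module}}\label{app:module}
We need two facts on empirical processes. The first follows from symmetrization and contraction \cite[Lemma~6.3, Thm.~4.12]{Ledoux1991}. The second is a simplified form of Bousquet's inequality \cite{Bousquet2002}.

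\begin{proposition}\label{prop:empirical}
Let $Z_1,\ldots,Z_m$ be independent and identically distributed. For a countable class $\mathcal F$ of real functions, put
\[
S=\sup_{f\in\mathcal F}\Big|\sum_{j=1}^m\big(f(Z_j)-\E f(Z_j)\big)\Big| .
\]
\begin{enumerate}
\item Let the $Z_j$ be matrices, and let $\phi$ be $2$-Lipschitz with $\phi(0)=0$. If $\mathcal F$ consists of functions $\phi(\langle Y,\cdot\rangle)$ with $\|Y\|_F\le1$, then $\E S\le8(m\,\E\|Z_1\|_F^2)^{1/2}$.
\item If $|f(Z_1)-\E f(Z_1)|\le b$ and $\operatorname{Var}f(Z_1)\le v$ for all $f\in\mathcal F$, then, for each $\tau>0$, we have $S\le2\E S+\sqrt{2mv\tau}+2b\tau$ with probability at least $1-e^{-\tau}$.
\end{enumerate}
\end{proposition}

In this proof, no constant depends on $C_0$. For $|s|\le1$, put $Z_j(s)=a_j(s)b_j^\top$, so that $A(t)B=s_As_B\sum_jZ_j(t_j)$. For $\|Y\|_F=1$, put $z_j(s)=\langle Y,Z_j(s)\rangle$.

\emph{Moments.} By Lemma~\ref{lem:synapse}, the matrices $Z_j(s)$, $Z_j'(s)$, and $Z_j''(s)$ have Frobenius norm at most $Cd$. Since the entries of $a_j$ and $b_j$ are independent and symmetric,
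\[
\E\,z_j^{(i)}(s)^2=\E\,\omega_\chi^{(i)}(s)^2\;\E\,\omega_\xi(0)^2\le C,\quad i=0,1,2 .
\]
In particular, $\E|z_j''(s)|\le C_3$ for a constant $C_3$. As $\chi$ is sensitive, we also have $\E\,z_j'(0)^2\ge c$.

A random vector $a$ with independent symmetric entries bounded by $C$ satisfies $\E(a^\top v)^4\le3C^4\|v\|^4$ for every fixed $v$. Apply this first to $a_j'(0)$, conditionally on $b_j$, and then to $b_j$ and the rows $Y_k$ of $Y$. With Minkowski's inequality, we obtain
\[
\E\,z_j'(0)^4\le C\,\E\|Yb_j\|^4\le C\Big(\sum_k\sqrt{\E(Y_kb_j)^4}\Big)^2\le C .
\]
Let $\sat$ be the projection onto $[-1,1]$, and let $\psi(z)=z\sat(z)=\min\{z^2,|z|\}$. The Paley--Zygmund inequality gives $\E\,\psi(z_j'(0))\ge2c_3$ for a constant $c_3>0$. Fix $\eta=\min\{1,c_3/(2C_3)\}$.

\emph{Uniformity in $Y$.} Consider the three quantities
\begin{equation}\label{eq:three}
z_j(0),\qquad\psi(z_j'(0)),\qquad\frac1{2\eta}\int_{-\eta}^{\eta}|z_j''(s)|\,ds .
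\end{equation}
Each has the form $\int\phi(\langle Y,Z_j^{(i)}(s)\rangle)\,d\nu(s)$, where $\nu$ is a probability measure and $\phi$ is as in Proposition~\ref{prop:empirical}. Each is bounded by $Cd$, has variance at most $C$, and is continuous in $Y$. Let $S$ be the corresponding supremum over the unit sphere, which equals the supremum over a countable dense subset. Item 1) of the proposition, applied for each $s$ and integrated, gives $\E S\le Cd\sqrt m$. By item 2) with $\tau=d$, all three suprema satisfy
\[
S\le C(d\sqrt m+d^2)\le\delta m,\qquad\delta:=C/\sqrt{C_0},
\]
with probability at least $1-3e^{-d}$. Choose $C_0$ such that $\delta\le\eta c_3/8$, and assume that this event occurs.

\emph{Solving the equation.} For $\|Y\|_F\le1$, define
\[
t_j(Y)=\eta\sat\big(\langle Y,Z_j'(0)\rangle\big).
\]
For $\|Y\|_F=1$, Taylor's formula gives
\[
z_j(t_j(Y))\ge z_j(0)+\eta\,\psi(z_j'(0))-\eta\int_{-\eta}^{\eta}|z_j''(s)|\,ds .
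\]
We sum over $j$ and use $\E z_j(0)=0$ and the bounds on \eqref{eq:three}:
\begin{align*}
\frac1m\sum_jz_j(t_j(Y))&\ge-\delta+\eta(2c_3-\delta)-2\eta^2(C_3+\delta)\\
&\ge\eta c_3-4\delta\ge\eta c_3/2 .
\end{align*}
Put $c_0=\eta c_3/4$, and let $\|\hat M\|_F\le c_0ms_As_B$. The continuous map
\[
Y\mapsto\sum_jZ_j(t_j(Y))-\hat M/(s_As_B)
\]
has a positive inner product with $Y$ on the unit sphere. It therefore has a zero $Y$ in the unit ball, and then $A(t(Y))B=\hat M$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cubes}}\label{app:cubes}
\emph{Separating one wide neuron.} Let $i$ be a neuron in layer $2\kappa-1$, and write $T=(G_{\kappa-1}^\top)^{-1}$. Then $Tw_i=s_Bb_i$ and $\|T\|\le2$. The multilinear cubic forms
\[
q(y)=\sum_{j<k<l}q_{jkl}\,y_jy_ky_l
\]
form a space of dimension $\binom d3$. This exceeds $D\le2C_0d^3/C_1$ when $C_1$ is large. Hence there is such a form $q_i$, with largest coefficient of modulus one, that vanishes at $Tw_{i'}$ for every hidden neuron $i'\ne i$. We select it by a fixed measurable rule from these vectors. It is then independent of $b_i$.

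Condition on $q_i$, and let $y_jy_ky_l$ be a monomial with coefficient $\pm1$. Then $\partial_j\partial_kq_i$ is affine in $y_l$ with slope $\pm1$. Likewise, $\partial_jq_i$ is affine in $y_k$ with slope $\partial_j\partial_kq_i$, and $q_i$ is affine in $y_j$ with slope $\partial_jq_i$. The entries of $b_i$ are independent and have densities bounded by $C$. For each of these three functions, the probability that its modulus at $b_i$ is less than $\delta$ times the modulus of its slope is thus at most $C\delta$. Take $\delta=d^{-5}$ and a union bound over at most $d^3$ neurons. With probability at least $1-Cd^{-2}$,
\begin{equation}\label{eq:smallball}
|q_i(b_i)|\ge d^{-15}\quad\text{for all wide neurons } i .
\end{equation}
Assume \eqref{eq:smallball} from now on.

\emph{The smallest singular value.} Let $(v,\mu)\in\R^d\times\R^{D-d}$ be such that the polynomial
\[
p(u)=v^\top u+\sum_i\mu_i(w_i^\top u)^3
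\]
satisfies $|p|\le1$ on $U$. The values of $p$ on $U$ are the entries of $\Psi^\top(v,\mu)$. It therefore suffices to show that $\|(v,\mu)\|_\infty\le\Gamma^C$. Indeed, $\Psi$ then has full row rank and smallest singular value at least $\Gamma^{-C}/\sqrt D$.

Define the tensor $S=\sum_i\mu_iw_i^{\otimes3}$. For all $j,k,l\in[d]$, not necessarily distinct, polarization gives
\[
24\,S_{jkl}=\sum_{\varepsilon,\varepsilon'\in\{\pm1\}}\varepsilon\varepsilon'\,p(e_j+\varepsilon e_k+\varepsilon'e_l),
\]
where the linear part of $p$ cancels. Hence $|S_{jkl}|\le1$. Since $e_j\in U$ and $v_j=p(e_j)-S_{jjj}$, we also have $|v_j|\le2$.

For a wide neuron $i$, apply $T^{\otimes3}$ to $S$ and take the inner product with the coefficient array of $q_i$. The result is
\[
\sum_{i'}\mu_{i'}\,q_i(Tw_{i'})=\mu_is_B^3\,q_i(b_i).
\]
By the Cauchy--Schwarz inequality, its modulus is at most $d^{3/2}\|T\|^3\|S\|_F\le8d^3$. With \eqref{eq:scales} and \eqref{eq:smallball}, this gives $|\mu_i|\le\Gamma^C$.

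Now remove the terms of the wide neurons from $S$. The remaining tensor $S'$ has entries bounded by $\Gamma^C$. Since $2K<d$, the supports $\{k,k+\kappa\}$ of the vectors \eqref{eq:G} are distinct for distinct pairs $(k,\kappa)$. If $i$ is neuron $k$ of layer $2\kappa$, we thus have $S'_{k,k,k+\kappa}=\mu_i/2$. Hence $|\mu_i|\le\Gamma^C$ for the narrow neurons as well. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Choose $H=\Gamma^C$, with $C$ sufficiently large, such that $H$ bounds $L$, three times the norms in \eqref{eq:products}, and the Lipschitz constants of the maps $x\mapsto M^\ell(x^{\ell-1})$ on $\|x-x_\circ\|_\infty\le1$. The latter are taken from the maximum norm to the spectral norm, and they are bounded by Lemma~\ref{lem:synapse} and \eqref{eq:scales}.

\emph{Expansion of the vector field.} Let $0<\theta\le H^{-4}$, $u\in U$, and $\|x-x_\circ\|_\infty\le\theta^5$. Let $P^\ell$ be the potentials at the state $x$ for the input $\theta u$, and write $M^\ell=M^\ell(x^{\ell-1})$. Then $\|M^\ell-M^\ell_\circ\|\le H\theta^5$ and $\|M^\ell\|\le2H$. For $\ell\ge1$, define $E^\ell=P^\ell-M_\circ^\ell P^{\ell-1}$. With $z^\ell=M^\ell P^{\ell-1}$, we have
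\begin{align}
E^\ell&=\sigma(z^\ell)-z^\ell+(M^\ell-M^\ell_\circ)P^{\ell-1},\label{eq:E}\\
P^\ell&=\theta M_\circ^\ell\cdots M_\circ^1u+\sum_{i=1}^\ell M_\circ^\ell\cdots M_\circ^{i+1}E^i .\label{eq:P}
\end{align}
Since $\|u\|\le3$, the first term in \eqref{eq:P} has norm at most $H\theta$.

We show by induction that $\|P^\ell\|\le2H\theta$. This is true for $\ell=0$. If it is true for all indices below $\ell$, then \eqref{eq:taylor} and \eqref{eq:E} give, for $i\le\ell$,
\[
\|E^i\|\le C(4H^2\theta)^3+2H^2\theta^6\le H^7\theta^3 .
\]
The sum in \eqref{eq:P} thus has norm at most $H^9\theta^3\le H\theta$, which completes the induction.

The same bound shows that the entry of $z^\ell$ at neuron $i$ differs from $\theta w_i^\top u$ by at most $H^{11}\theta^3$. By \eqref{eq:taylor} and \eqref{eq:E}, the corresponding entry of $E^\ell$ differs from $\gamma\theta^3(w_i^\top u)^3$ by at most $\Gamma^C\theta^5$.

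Define the linear map $\mathcal L$ on $\R^D$ by $(\mathcal Lv)^0=v^0$ and $(\mathcal Lv)^\ell=v^\ell-M_\circ^\ell v^{\ell-1}$. It is invertible, and $\|\mathcal L\|\le1+H$. With $\Delta=\operatorname{diag}(\theta I_d,\gamma\theta^3I_{D-d})$, we have shown that
\begin{equation}\label{eq:expansion}
\|\mathcal LF(x,\theta u)-\Delta\Psi_u\|\le\Gamma^C\theta^5,
\end{equation}
with an exponent independent of $\theta$ and of the depth.

\emph{The train.} For $y\in\R^D$, let $\tau=\Psi^\dagger\Delta^{-1}y$. This vector is indexed by $U$ and satisfies $\|\tau\|_1\le\Gamma^{C_4}\theta^{-3}\|y\|$ for a constant $C_4$. For each $u\in U$, in a fixed order, apply the input $\sign(\tau_u)\theta u$ for a time $|\tau_u|$. Its amplitude is at most $3\theta\le1$. As $F$ is odd in the input, this pulse follows the flow of $F(\cdot,\theta u)$ for the signed time $\tau_u$. The endpoint $x_\circ+\mathcal E(y)$ therefore depends continuously on $y$.

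Let $r_1=\Gamma^{-C_4}\theta^8$ and $\|y\|\le r_1$. The total duration is then at most $\theta^5$. By Lemma~\ref{lem:basic}, \eqref{eq:expansion} holds along the whole trajectory. Integrating it and using $\Delta\Psi\tau=y$, we obtain
\[
\|\mathcal L\mathcal E(y)-y\|\le\Gamma^C\theta^5\|\tau\|_1\le\Gamma^{C_5}\theta^2\|y\|
\]
for a constant $C_5$. Fix $\theta=\min\{H^{-4},\Gamma^{-C_5}/2\}$, so that the right-hand side is at most $\|y\|/2$.

Suppose that $\|\mathcal Lv\|\le r_1/4$. For $\|y\|=r_1$, we then have
\[
\langle y,\mathcal L\mathcal E(y)-\mathcal Lv\rangle\ge r_1^2/4>0 .
\]
Hence $\mathcal L\mathcal E(y)=\mathcal Lv$ for some $y$ in the ball, that is, $\mathcal E(y)=v$. The lemma follows with $1/r=\lceil4(1+H)\sqrt D/r_1\rceil$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $n=\lfloor d/2\rfloor>2K$ and $p=Kn^2$.

\emph{The target class has dimension at least $p$.} Let $G_0=I$, and let $G_\kappa$ be as in \eqref{eq:G} with $n$ in place of $d$. Consider the weight matrices
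\[
\hat M^\kappa=\alpha\begin{bmatrix}G_\kappa G_{\kappa-1}^{-1}&0\\ X^\kappa&I\end{bmatrix},\qquad X^\kappa\in\R^{n\times n},
\]
padded with zeros if $d$ is odd. For small $\alpha>0$ and all $X=(X^1,\ldots,X^K)$ near zero, they define elements of $\mathcal H(d,K,\rho)$. Take inputs $(u,0)$ with $u\in[-1,1]^n$, and let $\bar a^\kappa(u)$ denote the first $n$ activities in layer $\kappa$. These do not depend on $X$.

We have $\bar a^0=u$. For $\kappa\ge1$, \eqref{eq:taylor} shows that the $k$-th entry of $\bar a^\kappa-\alpha G_\kappa G_{\kappa-1}^{-1}\bar a^{\kappa-1}$ is
\[
\gamma\alpha^{3\kappa}(u_k+\tfrac12u_{k+\kappa})^3+O(\|u\|^5).
\]
The monomial $u_k^2u_{k+\kappa}$ occurs in only one of these cubes. The $Kn$ entries of $\bar a^0,\ldots,\bar a^{K-1}$ are hence linearly independent functions of $u$. Choose $Kn$ inputs at which their values form an invertible matrix.

Let $\Theta(h)\in\R^p$ collect the outputs $n+1,\ldots,2n$ of a function $h$ at these inputs. At $X=0$, the derivative of these outputs in the direction $\tilde X$ is
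\[
\sum_{\kappa=1}^K\alpha^{K-\kappa+1}\tilde X^\kappa\bar a^{\kappa-1}(u).
\]
The map $X\mapsto\Theta(h)$ thus has an invertible derivative at zero. By the inverse function theorem, $\Theta(\mathcal H(d,K,\rho))$ contains an open ball $\mathcal O\subset\R^p$.

\emph{The circuit has dimension at most $D+n_S$.} Let $\vartheta=(g,\varphi_0)$. The flux of a memristor without a switch is determined by $\vartheta$ and $x\in\R^D$. Let $\mathcal S_\vartheta\subset\R^p$ be the set of values of $\Theta$ that the circuit produces when $x$, the fluxes of the $n_S$ other memristors, and the finitely many switch settings vary freely. These sets form a definable family, and each has dimension at most $D+n_S$.

By hypothesis, for every $\epsilon>0$ there is $\vartheta$ such that all points of $\mathcal O$ are within distance $\epsilon$ of $\mathcal S_\vartheta$. This condition on $(\epsilon,\vartheta)$ is definable. By definable choice \cite[Ch.~6, (1.2)]{Dries1998}, it is satisfied by a definable function $\epsilon\mapsto\vartheta(\epsilon)$. The set
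\[
\mathcal T=\{(\epsilon,y)\mid\epsilon>0,\ y\in\mathcal S_{\vartheta(\epsilon)}\}
\]
is then definable and has dimension at most $D+n_S+1$. Its frontier $\overline{\mathcal T}\setminus\mathcal T$ contains $\{0\}\times\mathcal O$, which has dimension $p$. The frontier of a nonempty definable set has strictly smaller dimension than the set \cite[Ch.~4, (1.8)]{Dries1998}. Hence $p\le D+n_S$. \hfill$\square$

\end{document}
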